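# Counterfactual Bounds in Quasilinear Choice Models with Continuous Prices: A Tropical Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when sharp counterfactual bounds can be estimated in a quasilinear discrete choice model whose valuations are independent of prices. The valuation distribution is unrestricted or lies in a Wasserstein ball around a baseline, and prices are smooth functions of continuous shifters on a bounded connected domain. With at least four alternatives and two dimensions of price variation, the bounds on all bounded Lipschitz counterfactuals are uniformly consistently estimable if and only if the price support is tropically convex. Uniformity is over densities bounded by a multiple of the baseline and within half the radius of it. On tropically convex supports, independence reduces to a censoring restriction, the bounds have explicit formulas, and regular price densities give a polynomial rate. On every other support, some switching probability has minimax risk bounded away from zero at all sample sizes. Rectangular supports fall on the first side. Ellipsoids and linearly priced bundles fall on the second.

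Keywords: Counterfactuals, Discrete Choice, Partial Identification, Tropical Convexity

## 1 Introduction

Demand models are often used to evaluate prices that have never been charged. The answers depend on the distribution of unobserved valuations, which is usually chosen for convenience. An alternative is to assume only that valuations are independent of prices, and to report every counterfactual value consistent with the data.

Tebaldi et al. (2023) and Gu et al. (2022) carry out this program when covariates take finitely many values. Gu and Russell (2023) set out to remove the finiteness restriction. Their dual approach allows infinite supports and Wasserstein neighborhoods of a parametric baseline, but it represents exogeneity by finitely many moments. This leaves open whether the sharp bounds under full independence can be learned when prices are continuous.

We answer this question for quasilinear choice. Call a set of price vectors *tropically convex* if, after adding any constants to two of its members, their coordinatewise minimum is again a member up to a constant. Suppose there are at least four alternatives, and that prices vary smoothly in at least two dimensions over a bounded connected domain. Theorem 4.3 shows that the following are equivalent:

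1. The price support is tropically convex.
2. A cross section identifies the joint distribution of a consumer's choices at different observed prices.
3. The distribution-free bounds on every bounded Lipschitz counterfactual are affine in the valuation distribution.
4. These bounds and their Wasserstein-robust versions can be estimated uniformly consistently, over the classes of bounded densities defined in Section 3.

On a tropically convex support, the data carry exactly the information in a censored version of each consumer's valuations. The continuum of independence restrictions then collapses to one support restriction, and the local problems of Gu and Russell (2023) become sharp.

On any other support, we find two choice events whose probabilities are observed while that of their intersection is not. A fourth alternative reveals both probabilities conditional on a continuous latent variable. The sharp bounds exploit this hidden covariate at arbitrarily fine scales, which no finite sample can do. When price variation has full dimension, the failure occurs at the baseline itself, for every positive Wasserstein radius.

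The results concern single-agent choice with a known price index. The impossibility theorem concerns uniform accuracy without smoothness restrictions on the valuation density. It does not exclude pointwise consistency or valid confidence sets.

### 1.1 Relevant Literature

Besides the papers above, Kitamura and Stoye (2019) and Scheid et al. (2026) bound counterfactuals from finitely many budgets or menus. Christensen and Connault (2023) study divergence neighborhoods, and Li (2026) studies support and moment restrictions. Voronin (2025) adds continuous variables and independence to the setting of Gu and Russell (2023). Botosaru et al. (2026) and Costa and Gunsilius (2026) give other general computational and inferential methods. To our knowledge, none of these papers characterizes when the sharp endpoints are uniformly estimable.

Identification of valuations from unlimited price variation is classical (Thompson (1989), Lewbel (2000)). Our identification result for rectangles is close to this familiar reading of choice probabilities as distribution functions; see also Koning and Ridder (2003). Tropical convexity is developed by Develin and Sturmfels (2004), and our censoring map is, up to sign, the projection of Cohen et al. (2004). Baldwin and Klemperer (2019) use tropical geometry to study demand.

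The role of continuous *observed* covariates in Fréchet-type bounds is studied by Ji et al. (2023) and Lin et al. (2025). In our problem the covariate is latent, and the shape of the support determines whether it matters. The proofs also borrow fine-scale randomization as in Devroye (1982), a confluence argument in the style of Newman (1942), and short inclusion–exclusion formulas as in Naiman and Wynn (2001).

## 2 Methodology

### 2.1 Main Assumptions and Examples

There are $J$ alternatives. Write $e_j$ for the unit vectors, $\mathbf 1$ for their sum, and $\vee$ for the coordinatewise maximum, which we also call the join. Only utility differences matter, so valuations belong to $\mathbb U=\mathbb R^J/\mathbb R\mathbf 1$, with norm $\|u\|=\max_j u_j-\min_j u_j$. Let $W_1$ be the associated Wasserstein distance. The vector $Z$ is the negative of the price vector.

**Assumption 2.1.** *The researcher observes $(Y,Z)$, where:*

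*(i) $Y\in\arg\max_j(Z_j+U_j)$, and $U\sim F$ is independent of $Z$.*

*(ii) $Z=g(X)$, where $X$ has a density that is positive on a bounded connected open set $\mathcal X\subset\mathbb R^m$ and zero elsewhere. The map $g:\mathbb R^m\to\mathbb R^J$ is continuously differentiable, and $\nabla g_1(x),\dots,\nabla g_J(x)$ affinely span $\mathbb R^m$ at every $x\in\mathcal X$.*

*(iii) $Z_j-Z_k$ has no atoms for $j\ne k$.*

Thus $m\le J-1$ is the dimension of price variation, and ties have probability zero under every $F$. The support of $Z$, up to constants, is $\mathcal Z=g(\operatorname{cl}\mathcal X)+\mathbb R\mathbf 1$.

Let $\sigma_j^F(z)$ be the $F$-probability that $j$ is optimal at $z$. We write $F'\approx F$ if the two distributions generate the same law of $(Y,Z)$.

**Assumption 2.2.** *(i) The baseline $F_0$ has a bounded, continuous, positive density and a finite second moment. Under $F_0$, each $U_j-U_k$, $j\ne k$, has a bounded density. (ii) The counterfactual is $\int\varphi\,dF$ for a known bounded Lipschitz function $\varphi$ on $\mathbb U$.*

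Logit and nondegenerate probit satisfy (i). Part (ii) covers the surplus gained from a bounded price change. It also covers market shares and switching probabilities, averaged over counterfactual prices whose differences have bounded densities.

**Definition 2.1.** *For $\rho\in(0,\infty]$, the sharp bounds $\varphi_{\ell b}(F)$ and $\varphi_{ub}(F)$ are the infimum and supremum of*
$$\Big\{\int\varphi\,dF' : F'\approx F,\ W_1(F',F_0)\le\rho\Big\}.$$
*The case $\rho=\infty$ gives the distribution-free bounds.*

**Definition 2.2.** *The support is tropically convex if $z\vee z'\in\mathcal Z$ whenever $z,z'\in\mathcal Z$.*

**Example 1** (Rectangular Prices). There is an outside option with $Z_J=0$, and each other $Z_j$ varies freely in $[a_j,b_j]$. This support is tropically convex, since it is defined by upper bounds on the differences $z_j-z_k$.

**Example 2** (Smooth Supports). The vector $(Z_j-Z_J)_{j<J}$ has a positive density on a convex body with continuously differentiable boundary, such as an ellipsoid.

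**Example 3** (Bundles). A consumer buys any subset of $m\ge2$ goods and pays the sum of their prices. Each subset has its own valuation, so $J=2^m>m+1$.

### 2.2 Identification Results

#### Step 1: Censoring the Valuations

Let $s(z,u)=\max_j(z_j+u_j)$ denote surplus, and define
$$\bar u_j=\min_{z\in\mathcal Z}\{s(z,u)-z_j\}.$$
Let $A(u)$ be the set of alternatives that are uniquely optimal for $u$ at some $z\in\mathcal Z$. The vector $\bar u$ leaves these valuations unchanged. It raises each remaining valuation until that alternative is about to be chosen.

**Lemma 2.1.** *Suppose Assumption 2.1 holds with $m=J-1$. Then $s(\cdot,\bar u)=s(\cdot,u)$ on $\mathcal Z$, $A(\bar u)=A(u)$, and the set of valuations with censored vector $\bar u$ is*
$$\mathcal U(\bar u)=\Big\{\bar u-\sum_{j\notin A(\bar u)}t_je_j : t_j\ge0\Big\}.$$

#### Step 2: Recovering the Censored Distribution

Take $z^0,\dots,z^k\in\mathcal Z$, and put $\tilde z=z^0\vee\bigvee_{i\ge1}(z^i-t_i\mathbf 1)$. If $F$ has a density, then
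$$\Pr\big(s(z^i,U)-s(z^0,U)\le t_i\text{ for all }i\big)=\sum_{j:\ \tilde z_j=z_j^0}\sigma_j^F(\tilde z),$$
because both sides equal $\Pr(s(\tilde z,U)=s(z^0,U))$. The left side follows one consumer across many prices. The right side is demand at a single price, which tropical convexity places in the support.

**Theorem 2.1.** *Suppose Assumption 2.1 holds and $\mathcal Z$ is tropically convex. Then $m=J-1$, and $F'\approx F$ if and only if $\bar U$ has the same distribution under $F'$ and $F$.*

We denote this identified distribution by $\nu_F$.

### 2.3 Distribution-Free and Wasserstein-Robust Bounds

**Theorem 2.2.** *Suppose Assumptions 2.1 and 2.2 hold and $\mathcal Z$ is tropically convex. If $\rho=\infty$, then*
$$\varphi_{\ell b}(F)=\int\inf_{u\in\mathcal U(\bar u)}\varphi(u)\,d\nu_F(\bar u).\tag{2.1}$$
*If $W_1(F,F_0)<\rho<\infty$, then*
$$\varphi_{\ell b}(F)=\sup_{\mu\ge0}\ \inf_{\bar U\sim\nu_F,\ U^0\sim F_0}\mathbb E\Big[\inf_{u\in\mathcal U(\bar U)}\big\{\varphi(u)+\mu(\|u-U^0\|-\rho)\big\}\Big],\tag{2.2}$$
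*where the middle infimum is over couplings. Applying these formulas to $-\varphi$ gives the upper bounds.*

### 2.4 Comparison to Gu and Russell (2023)

Formula (2.2) has the form of Theorem 2.3 in Gu and Russell (2023), with the coupling optimized and $\bar U$ in place of $(Y,Z)$. Their local problem for multinomial choice ranges over all valuations consistent with one observed choice. Ours ranges over the valuations consistent with an entire demand function on $\mathcal Z$. This substitution imposes full independence without adding any multipliers.

## 3 Estimation

We observe $n$ independent copies of $(Y,Z)$ and treat $\mathcal Z$ as known. For $B\ge1$, we evaluate procedures over
$$\mathcal F(B,\rho)=\{F:\ F\le BF_0,\ W_1(F,F_0)\le\rho/2\}.$$
The first condition prevents mass from accumulating at a censoring threshold. The second leaves slack in the Wasserstein constraint. Both restrict only the true distribution, and neither enters Definition 2.1.

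Let $Q$ range over closed $\|\cdot\|$-balls, and define
$$T_n(F)=\max_j\sup_Q\Big|\frac1n\sum_{i=1}^n1\{Z_i\in Q\}\big(1\{Y_i=j\}-\sigma_j^F(Z_i)\big)\Big|.$$
Fix a countable subset of $\mathcal F(B,\rho)$ that is dense in total variation. Let $\hat F$ be its first element that minimizes $T_n$ to within $1/n$. We estimate the bounds by evaluating Theorem 2.2 at $\hat F$.

The population counterpart of $T_n$ is
$$D(F,F')=\max_j\sup_Q\big|\mathbb E\big[1\{Z\in Q\}(\sigma_j^F(Z)-\sigma_j^{F'}(Z))\big]\big|.$$
The next assumption is needed only for rates.

**Assumption 3.1.** *Each $Z_j-Z_k$, $j\neq k$, has a bounded density. For some $c,\kappa>0$, $\Pr(\|Z-z\|\le r)\ge cr^\kappa$ for all $z\in\mathcal Z$ and $r\le1$.*

**Proposition 3.1.** *Suppose Assumptions 2.1 and 2.2 hold and $\mathcal Z$ is tropically convex. There is a bounded nondecreasing function $\Omega$, with $\Omega(t)\to0$ as $t\downarrow0$, such that for $F,F'\in\mathcal F(B,\rho)$,*
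$$|\varphi_{\ell b}(F)-\varphi_{\ell b}(F')|+|\varphi_{ub}(F)-\varphi_{ub}(F')|\le\Omega(D(F,F')).$$
*Under Assumption 3.1 we may take $\Omega(t)\le Ct^{\gamma}$, where $\gamma\in(0,1]$ depends only on $J$ and $\kappa$.*

## 4 Consistency and Inference

### 4.1 Consistency

The maximal risk of a pair of estimators is
$$R_n=\sup_{F\in\mathcal F(B,\rho)}\mathbb E_F\big[|\hat\varphi_{\ell b}-\varphi_{\ell b}(F)|+|\hat\varphi_{ub}-\varphi_{ub}(F)|\big].$$

**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 hold and $\mathcal Z$ is tropically convex. For all $B\ge1$ and $\rho\in(0,\infty]$, the estimators of Section 3 satisfy $R_n\to0$. Under Assumption 3.1, $R_n=O(n^{-\gamma/2})$.*

**Theorem 4.2.** *Suppose Assumptions 2.1 and 2.2(i) hold, $J\ge4$, $m\ge2$, and $\mathcal Z$ is not tropically convex. There is a finite $\rho_0$, equal to zero when $m=J-1$, with the following property. For every $\rho\in(\rho_0,\infty]$ there are $B<\infty$, $c>0$, and a switching probability $\varphi$ satisfying Assumption 2.2(ii), such that*
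$$R_n\ge c\quad\text{for every }n\text{ and every pair of estimators.}$$
*This holds even if the distribution of $Z$ is known.*

The counterfactual in Theorem 4.2 is the fraction of consumers who move from one alternative to another when the latter becomes cheaper. It is evaluated in a fixed menu, and averaged over a small cube of counterfactual prices.

**Theorem 4.3.** *Suppose Assumptions 2.1 and 2.2(i) hold, $J\ge4$, and $m\ge2$. The following are equivalent.*

*(a) $\mathcal Z$ is tropically convex.*

*(b) Any two absolutely continuous distributions $F\approx F'$ give the same joint law to the choices at any finite collection of points in $\mathcal Z$.*

*(c) For every bounded Lipschitz $\varphi$, the distribution-free bounds are affine in $F$.*

*(d) For every bounded Lipschitz $\varphi$, $B\ge1$, and $\rho\in(0,\infty]$, some estimators satisfy $R_n\to0$.*

### 4.2 Inference

For $\alpha\in(0,1)$, set
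$$c_n=\Big(\frac{J^2\log(n+1)+\log(2J/\alpha)}{2n}\Big)^{1/2}.$$
Let $CS_n$ be the smallest closed interval containing $[\varphi_{\ell b}(F),\varphi_{ub}(F)]$ for $F=\hat F$ and for all $F\in\mathcal F(B,\rho)$ with $T_n(F)\le c_n$. The *excess length* of an interval is the positive part of its length minus that of the true identified interval.

**Theorem 4.4.** *(i) In the setting of Theorem 4.1, $CS_n$ covers the identified interval with probability at least $1-\alpha$, for every $n$ and $F\in\mathcal F(B,\rho)$. Its expected excess length tends to zero uniformly over this class.*

*(ii) In the setting of Theorem 4.2, every interval with this coverage property satisfies*
$$\sup_{F\in\mathcal F(B,\rho)}\Pr\nolimits_F(\text{excess length}\ge c)\ge1-\alpha .$$

## 5 Application: Revisiting Three Price Designs

**Corollary 5.1.** *Suppose Assumptions 2.1 and 2.2(i) hold.*

*(i) In Example 1, with $a_J=b_J=0$, the censored vector is*
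$$\bar u_j=\max\{u_j,\ s(a,u)-b_j\}.$$
*If the price density is bounded above and away from zero, the bounds on every bounded Lipschitz counterfactual are estimable at a polynomial rate over each $\mathcal F(B,\rho)$.*

*(ii) In Example 2 with $J\ge4$, the conclusion of Theorem 4.2 holds for every $\rho>0$, with $\varphi$ an averaged counterfactual market share.*

*(iii) In Example 3, the conclusion of Theorem 4.2 holds for all sufficiently large $\rho$, including $\rho=\infty$, even if the prices of the goods vary over a rectangle.*

Part (ii) shows that more price variation can destroy uniform estimability. Enlarging a rectangle to an ellipsoid adds identifying information, but some of it cannot be extracted at any uniform rate. A researcher can recover estimable, valid outer bounds by keeping only the observations in an inscribed rectangle.

## 6 Conclusion

Under the conditions of Theorem 4.3, the geometry of the price support decides whether sharp bounds under independence can all be learned uniformly. The same geometry decides whether they reduce to local problems.

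We have not classified one-dimensional price variation or the case of three alternatives. The exponent in Theorem 4.1 is not claimed to be optimal, and we have not studied the cost of computing $\hat F$. Games and smooth valuation densities are natural next cases.

---

# Supplementary Material

## S.1 Background Material

We use three standard facts.

**Surplus.** Fix $z^0\in\mathcal Z$. The function
$$G_F(z)=\int[s(z,u)-s(z^0,u)]\,dF(u)$$
is finite, convex, and Lipschitz. By dominated convergence, its gradient is $\sigma^F(z)$ wherever ties are $F$-null, and hence Lebesgue almost everywhere.

**Gluing.** Two couplings on Polish spaces with a common marginal can be realized on one probability space (Villani (2009), Chapter 1).

**Uniform deviations.** For a suitably measurable class of sets with VC dimension $v$, the expected largest difference between empirical and true probabilities is at most $C\sqrt{v/n}$ (van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1).

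Below, constants $C$ may change between appearances, and vector inequalities are coordinatewise. For a menu $\mathcal C\subset\{1,\dots,J\}$, the projection of $\mathcal Z$ on its coordinates is $\mathcal Z_{\mathcal C}$. This set is compact modulo constants.

## S.2 Proofs

### S.2.1 Proofs of the Results in the Main Text

*Proof of Lemma 2.1.* We have $u\le\bar u$ and $z_j+\bar u_j\le s(z,u)$ for $z\in\mathcal Z$, which gives the first claim. Consequently, two vectors have the same censored vector exactly when their surplus functions agree on $\mathcal Z$.

By the inverse function theorem, $g(\mathcal X)+\mathbb R\mathbf 1$ is open, and it is dense in $\mathcal Z$. Suppose $u$ and $u'$ have the same surplus function on $\mathcal Z$, and let $j\in A(u)$. On some open subset of $\mathcal Z$, $j$ is uniquely optimal for $u$ and some $k$ is uniquely optimal for $u'$. There $z_j+u_j=z_k+u'_k$, so $k=j$ and $u'_j=u_j=\bar u_j$. By symmetry $A(u')=A(u)$. Since $u'\le\bar u$, we obtain $u'\in\mathcal U(\bar u)$.

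Conversely, $u'\in\mathcal U(\bar u)$ implies $s(z,u')\le s(z,u)$ on $\mathcal Z$, with equality wherever $u$ has a unique maximizer. Such points are dense, so equality holds throughout. ∎

*Proof of Theorem 2.1.* Lemma S.2.1 gives $m=J-1$. Suppose $F'\approx F$. The gradients of $G_F$ and $G_{F'}$ agree almost everywhere on the connected open set $g(\mathcal X)+\mathbb R\mathbf 1$. Both functions vanish at $z^0$, so they agree on $\mathcal Z$.

For $z^1,\dots,z^k\in\mathcal Z$, put $S_i=s(z^i,U)-s(z^0,U)$. Then
$$\mathbb E_F\max\{t_0,S_1-t_1,\dots,S_k-t_k\}=G_F\Big((z^0+t_0\mathbf 1)\vee\bigvee_{i\ge1}(z^i-t_i\mathbf 1)\Big).$$
The argument on the right lies in $\mathcal Z$. The right derivative in $t_0$ at zero is the joint distribution function of $(S_1,\dots,S_k)$, which is therefore the same under $F$ and $F'$. Modulo constants, $\bar U$ is a measurable function of these surplus differences on a countable dense subset of $\mathcal Z$. Hence $\nu_F=\nu_{F'}$.

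Conversely, any alternative optimal for $u$ at $z\in\mathcal Z$ is optimal for $\bar u$. Ties have probability zero, so $u$ and $\bar u$ make the same choice at almost every observed price. Thus $\nu_F$ determines the law of $(Y,Z)$. ∎

*Proof of Theorem 2.2.* By Theorem 2.1 and Lemma 2.1, the distributions $F'\approx F$ are exactly the laws of random vectors $\tilde U\in\mathcal U(\bar U)$ with $\bar U\sim\nu_F$.

The local objectives are continuous, so their infima may be taken over rational $(t_j)$ in Lemma 2.1. Minimize over increasing finite sets of rational vectors containing zero. This gives bounded measurable selections whose expected objectives converge to the expected infimum, by dominated convergence. This proves (2.1), and justifies pointwise minimization for each coupling in (2.2).

Let $v(r)$ be the infimum of $\mathbb E\varphi(\tilde U)$ over such $\tilde U$ and over $U^0\sim F_0$, subject to $\mathbb E\|\tilde U-U^0\|\le r$. Mixing shows that $v$ is convex. It is nonincreasing and finite near $\rho$, so it has a nonpositive subgradient there. Hence
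$$v(\rho)=\sup_{\mu\ge0}\inf_r\{v(r)+\mu(r-\rho)\},$$
which is (2.2). ∎

*Proof of Proposition 3.1.* Define
$$\beta(r)=\inf_{z\in\mathcal Z}\Pr(\|Z-z\|\le r),\qquad \omega(r)=\max_{j\ne k}\sup_t\Pr(|Z_j-Z_k-t|\le r).$$
Compactness gives $\beta(r)>0$ for $r>0$. Assumption 2.1(iii) gives $\omega(r)\to0$ as $r\downarrow0$.

*Step 1: choice probabilities.* Valuation differences have uniformly bounded densities, so the functions $\sigma_j^F$ are uniformly Lipschitz. Averaging over a ball of any radius $r>0$ gives
$$\varepsilon:=\max_j\sup_{z\in\mathcal Z}|\sigma_j^F(z)-\sigma_j^{F'}(z)|\le D(F,F')/\beta(r)+Cr.\tag{S.1}$$

*Step 2: censored valuations.* Take $z^0$ in the interior of $\mathcal Z$, and consider the consumers who choose $j$ there. Normalize $z_j^0=u_j=0$, and let
$$\mathcal Z^j=\{z\in\mathcal Z:z_j=0,\ z\ge z^0\}.$$
This set is compact and closed under joins. The vector
$$y=-\bar u=\bigvee_{z\in\mathcal Z}\big(z-s(z,u)\mathbf 1\big)$$
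is a join of $J$ points of $\mathcal Z$, one attaining each coordinate. Also $z^0\le y\le-u$, so $y\in\mathcal Z^j$. For $z\in\mathcal Z^j$, alternative $j$ is optimal if and only if $z\le-u$, which holds if and only if $z\le y$. Therefore
$$F(j\text{ is chosen at }z^0,\ y\ge z)=\sigma_j^F(z),\qquad z\in\mathcal Z^j.\tag{S.2}$$

For small $\delta$, take a $\delta$-net of $\mathcal Z^j$ in the supremum norm, containing $z^0$ and having $M\le C\delta^{-(J-1)}$ points. Let $\lfloor y\rfloor$ be the join of the net points below $y$.

If $y\ge z^0+\delta(\mathbf 1-e_j)$, then
$$y-\delta(\mathbf 1-e_j)=z^0\vee(y-\delta\mathbf 1)\in\mathcal Z^j.$$
A net point within $\delta$ of this vector lies between $y-2\delta\mathbf 1$ and $y$. By (S.2) and the Lipschitz property, the remaining consumers in the group have mass at most $C\delta$. Thus rounding moves $y$ by at most $C\delta$ in expectation.

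The rounded vector takes at most $M^{J-1}$ values. For each such value $z$,
$$\{\lfloor y\rfloor=z\}=\{y\ge z\}\setminus\bigcup_{z'\not\le z}\{y\ge z\vee z'\},$$
where $z'$ ranges over the net. By Lemma S.2.3 and (S.2), the masses of this event under $F$ and $F'$ differ by at most $CM^{J-1}\varepsilon$. Sum over $z$ and $j$. Since $\mathcal Z$ is bounded in $\|\cdot\|$,
$$w:=W_1(\nu_F,\nu_{F'})\le C\big(\delta+\delta^{-2(J-1)^2}\varepsilon\big).\tag{S.3}$$

*Step 3: censoring patterns.* Couple $U\sim F$ and $U'\sim F'$ so that $\mathbb E\|\bar U-\bar U'\|=w$. Let $p_j(u)$ be the probability, over $Z$, that $u$ chooses $j$. Then $p_j(u)=p_j(\bar u)$, and $j\in A(u)$ exactly when $p_j(u)>0$. Moreover,
$$|p_j(\bar u)-p_j(\bar u')|\le J\omega(\|\bar u-\bar u'\|).$$

Define the best margin of $j$ by
$$M_j(u)=\max_{z\in\mathcal Z}\Big\{z_j+u_j-\max_{k\ne j}(z_k+u_k)\Big\}.$$
If $M_j(u)>r$, then $p_j(u)\ge\beta(r)$. Since $M_j(u+te_j)=M_j(u)+t$, the set $\{0<M_j\le r\}$ has volume at most $CrR^{J-2}$ within the ball of radius $R$. Its probability under $F$ or $F'$ is at most $C(rR^{J-2}+R^{-2})$, which is $Cr^{2/J}$ for $R=r^{-1/J}$.

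Suppose $\beta(r)>J\omega(\sqrt w)$. If $A(U)\ne A(U')$ and $\|\bar U-\bar U'\|\le\sqrt w$, then $U$ or $U'$ has some margin in $(0,r]$. Markov's inequality gives
$$q:=\Pr(A(U)\ne A(U'))\le\sqrt w+Cr^{2/J}.\tag{S.4}$$

*Step 4: transferring a feasible distribution.* Let $\tilde U$ have a law that is feasible in Definition 2.1 for $F$. By Theorem 2.1 and gluing, we may assume its censored vector is $\bar U$. If $\rho<\infty$, also attach $U^0\sim F_0$ with $\mathbb E\|\tilde U-U^0\|\le\rho$. Set
$$\tilde U'=\begin{cases}\tilde U+\bar U'-\bar U,&A(U)=A(U'),\\ U',&\text{otherwise.}\end{cases}$$
Lemma 2.1 gives $\tilde U'\in\mathcal U(\bar U')$, so its law is observationally equivalent to $F'$. The expectation of $\varphi$ changes by at most $C(w+q)$.

If $\rho<\infty$, Cauchy–Schwarz gives $\mathbb E\|\tilde U'-U^0\|\le\rho+\zeta$, where $\zeta=w+C\sqrt q$. Mixing the law of $\tilde U'$ with $F'$, with weight $\min\{1,2\zeta/\rho\}$ on $F'$, restores the constraint. By symmetry, each bound differs between $F$ and $F'$ by at most $C(w+\sqrt q)$.

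By (S.1), (S.3), and (S.4), this quantity tends to zero with $D(F,F')$, uniformly over the class. Under Assumption 3.1, those inequalities give, for small $D$,
$$\varepsilon\le CD^{1/(\kappa+1)},\qquad w\le C\varepsilon^{1/(2(J-1)^2+1)},\qquad q\le\sqrt w+Cw^{1/(\kappa J)}.$$
This proves the power bound. ∎

*Proof of Theorem 4.1.* Let $F$ be the true distribution, and put
$$\epsilon_n=\sup_{F'}|T_n(F')-D(F,F')|.$$
Each function $1_Q\sigma_j^{F'}$ is an average of indicators of polyhedra with at most $J^2$ facets. These polyhedra, and the events $\{Y=j,Z\in Q\}$, form VC classes. Hence $\mathbb E\epsilon_n\le Cn^{-1/2}$, uniformly in $F$. Since
$$D(F,\hat F)\le T_n(F)+n^{-1}+\epsilon_n\le2\epsilon_n+n^{-1},$$
the claims follow from Proposition 3.1 and Jensen's inequality. ∎

*Proof of Theorem 4.2.*

*Step 1: a common configuration.* We construct a menu $\mathcal C\supset\{1,2,3,4\}$, a point $z^\star\in\mathbb R^{\mathcal C}\setminus\mathcal Z_{\mathcal C}$, numbers $\delta,h>0$, and an open set $N\subset\mathbb U$. Extend $z^\star$ by zero outside $\mathcal C$, and use the coordinates
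$$d_k=(u_3+z_3^\star)-(u_k+z_k^\star),\qquad k\ne3.$$
Write $d=(d_k)_{k\in\mathcal C\setminus\{3\}}$ and $H=F_0(\cdot\mid N)$. The construction has three properties.

- **(P1)** $N$ is a product of open intervals in these coordinates, and those indexed by $\mathcal C$ contain $[0,h]$. On $N$, alternatives outside $\mathcal C$ are never optimal at prices in $\mathcal Z$.
- **(P2)** There is an open set $T$ containing the three segments that start at $-\delta e_1$, $-\delta e_2$, and $-\delta e_1-\delta e_2$ and extend by $he_4$. If $F\ll H$ and $F'\approx F$, then $F'(d\ge t)=F(d\ge t)$ for every $t\in T$.
- **(P3)** There are two points of $\mathcal Z$ such that, $H$-almost surely, alternative 3 is chosen at both if and only if $d\ge0$.

*Case $m=J-1$.* Take the full menu and $N=\mathbb U$. After relabeling, Lemma S.2.2 gives $z^\star\notin\mathcal Z$ such that $z^\star-\delta e_1$, $z^\star-\delta e_2$, and $z^\star-\delta e_1-\delta e_2$ are interior points. Choose $h$ so that the three segments extending from them by $he_4$ stay in the interior.

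The share of alternative 3 at $z$ is $F(d\ge t)$, where $t_k=z_k-z_3-z_k^\star+z_3^\star$. Observational equivalence gives equality of shares on a dense subset of the interior. Approaching $t$ from strictly below extends it to every interior point, which proves (P2). Property (P3) holds at $z^\star-\delta e_1$ and $z^\star-\delta e_2$.

*Case $m<J-1$.* Take $\mathcal C,z^\star,x^1,x^2$ from Lemma S.2.1, and note that $|\mathcal C|=m+2\ge4$. Define $N$ by $|d_k|<\epsilon$ for $k\in\mathcal C\setminus\{3\}$ and $d_k>R$ for $k\notin\mathcal C$. Choose $R$ so large that 3 beats every alternative outside $\mathcal C$ throughout $\mathcal Z$.

Fix small neighborhoods of $x^1$ and $x^2$, and then take $\epsilon$ small. For $x$ near $x^i$, no consumer in $N$ chooses $i$ at $g(x)$. If $F\ll H$ and $F'\approx F$, then at almost every such $x$ both distributions choose only from $\mathcal C\setminus\{i\}$. Under both, the share of 3 is therefore the joint survival function of $(d_k)_{k\in\mathcal C\setminus\{i,3\}}$.

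By Lemma S.2.1, the arguments of this survival function cover a neighborhood of zero, which contains $[-\epsilon,\epsilon]^m$ for small $\epsilon$. The two survival functions agree there, again by limits from below. Since $F$ gives this cube probability one, inclusion–exclusion shows that $(d_k)_{k\in\mathcal C\setminus\{i,3\}}$ has the same law under $F$ and $F'$, for $i=1,2$.

In particular, $d_1,d_2>-\epsilon$ almost surely under both. Properties (P1) and (P2) follow with $\delta=2\epsilon$, $h=\epsilon/2$, and $T=\{t:\min(t_1,t_2)<-\epsilon\}$. Property (P3) holds at $g(x^1)$ and $g(x^2)$.

In both cases set $\rho_0=2W_1(H,F_0)$, and fix $\rho>\rho_0$. Let
$$E=\{d\ge0,\ d_4<h\}.$$
Up to ties, this is the event of switching from 3 to 4 in menu $\mathcal C$ when the index moves from $z^\star$ to $z^\star+he_4$.

*Step 2: the probability of $E$ is not identified at $H$.* For small $b>0$, let $\psi$ be uniform on a bounded box with $0<d_k<b$ for $k\in\mathcal C\setminus\{3\}$. Its other sides are fixed compact intervals inside those of $N$. Define a signed measure $\eta$ by
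$$\int f\,d\eta=\sum_{I\subset\mathcal C}(-1)^{|I|}\int f\Big(u+b\sum_{j\in I}e_j\Big)\,d\psi(u).$$
It has total mass zero, a bounded density, and compact support in $N$.

Let $f$ indicate that $k$ is optimal within $\mathcal C$ at $z$, and put $\Delta_j=(u+z)_k-(u+z)_j$. Take the differences in the coordinates $j\ne k$ first, and then in coordinate $k$. The alternating sum equals
$$\prod_{j\in\mathcal C\setminus\{k\}}1\{0\le\Delta_j<b\}-\prod_{j\in\mathcal C\setminus\{k\}}1\{-b\le\Delta_j<0\}.$$
For $\psi$-almost every $u$, this is zero if $\|z_{\mathcal C}-z^\star\|>2b$, and it is one if $z_{\mathcal C}=z^\star$ and $k=3$.

Choose $2b$ smaller than both $h$ and the distance from $z^\star$ to $\mathcal Z_{\mathcal C}$. Then $\eta$ annihilates every observed choice event, while $\eta(E)=\eta(d\ge0)=1$. For a small fixed $\tau>0$, the measures $H\pm\tau\eta$ are probability distributions within distance $\rho$ of $F_0$. Both are observationally equivalent to $H$.

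*Step 3: nearby distributions at which it is identified.* Put
$$E_0=\{d\ge-\delta e_1-\delta e_2,\ d_4<h\},\qquad E_i=E_0\cap\{d_i\ge0\},\quad i=1,2,$$
so that $E=E_1\cap E_2$. Cut $E_0$ into $L$ slabs by dividing the range $[0,h)$ of $d_4$ into equal half-open intervals. The signs of $d_1$ and $d_2$ cut each slab into four cells. By (P1) and Assumption 2.2(i), each slab has $H$-mass at most $C/L$, and each cell has mass at least $1/(CL)$.

Independently in each slab, draw one cell with its conditional probability under $H$. Put all of the slab's mass on that cell, in proportion to $H$. Leave $H$ unchanged outside $E_0$, and call the resulting random distribution $F_L$. Its mean is $H$, and $H,F_L\le BF_0$ for a constant $B$ that does not depend on $L$.

Let $F'\approx F_L$. By (P2), the masses $m_0,m_1,m_2$ of $E_0,E_1,E_2$ in each slab are the same under $F'$ and $F_L$. The $F'$-mass of $E$ in that slab lies in
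$$\big[\max\{0,m_1+m_2-m_0\},\ \min\{m_1,m_2\}\big].$$
Since $m_1,m_2\in\{0,m_0\}$, this interval is a point. Hence $F'(E)=F_L(E)$.

*Step 4: a Lipschitz counterfactual.* Let $\xi$ be uniform on $[-r,r]^{\mathcal C\setminus\{3\}}$, and define
$$\varphi(u)=\Pr(d-\xi\ge0,\ d_4-\xi_4<h).$$
This averaged switching probability is bounded and Lipschitz. As $r\downarrow0$, we have $\int\varphi\,d\eta\to1$.

Because $\{d\ge t\}=\{d\ge t-\delta e_1\}\cap\{d\ge t-\delta e_2\}$,
$$|\varphi-1_E|\le\sum_{i=1}^2\sum_{a\in\{0,h\}}\Big(1\{d\ge ae_4-\delta e_i-r\mathbf 1\}-1\{d\ge ae_4-\delta e_i+r\mathbf 1\}\Big).$$
For small $r$, (P2) shows that the right side has the same integral under every $F'\approx F_L$. That integral is at most $CBr$.

We can therefore fix $r$, independently of $L$, so that the identified interval has width at least $3\tau/2$ at $H$, and width at most $\tau/2$ at every realization of $F_L$ in $\mathcal F(B,\rho)$.

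*Step 5: the two situations cannot be distinguished.* For bounded measurable $f$, independence across slabs gives
$$\operatorname{Var}\Big(\int f\,dF_L\Big)\le C\sup|f|^2/L.$$
Together with $F_L\le BF_0$, this implies $W_1(F_L,H)\to0$ in probability. Thus $F_L\in\mathcal F(B,\rho)$ with probability tending to one.

Draw $F_L$, and then draw $n$ valuations from it. Their slab memberships have the same law as under $H$. Given these memberships, if no slab contains two draws, the valuations also have the same law as under $H$. The two distributions of the sample therefore differ by at most $Cn^2/L$ in total variation.

Any pair of endpoint estimators gives an estimator of the width. The true widths in the two situations are separated by $\tau$, so the two expected errors sum to at least
$$\tau\big(1-Cn^2/L-\Pr(F_L\notin\mathcal F(B,\rho))\big).$$
Letting $L\to\infty$ with $n$ fixed gives $R_n\ge\tau/2$. Take $c=\tau/2$. ∎

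*Proof of Theorem 4.3.* Suppose (a) holds. At an interior price where $u$ has a unique maximizer $j$, the gradient of $s(\cdot,\bar u)$ is $e_j$. Theorem 2.1 then gives (b) for interior prices. Boundary prices follow by approximation, since ties are null under an absolutely continuous distribution. Formula (2.1) gives (c), and Theorem 4.1 gives (d).

Suppose (a) fails, and apply the preceding proof with $\rho=\infty$. By (P3), the distributions $H\pm\tau\eta$ violate (b). The distribution $H$ is an average of the finitely many realizations of $F_L$, each of which has a strictly narrower identified interval. This violates (c). Theorem 4.2 rules out (d). ∎

*Proof of Theorem 4.4.* (i) A ball is an intersection of $J(J-1)$ half-spaces with fixed normals. Balls therefore select at most $(n+1)^{J^2}$ subsets of the observed prices. Conditional on these prices, Hoeffding's inequality gives
$$\Pr\nolimits_F(T_n(F)>c_n)\le2J(n+1)^{J^2}e^{-2nc_n^2}=\alpha.$$
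This proves coverage. By Proposition 3.1, the excess length is at most $2\Omega(c_n+2\epsilon_n+1/n)$, whose expectation tends to zero uniformly.

(ii) Under $H$, the interval has length at least $3\tau/2$ with probability at least $1-\alpha$. By Step 5 above, the same holds under the mixture over $F_L$, up to an error that vanishes as $L\to\infty$. Under that mixture, the identified interval has length at most $\tau/2$. ∎

*Proof of Corollary 5.1.* (i) The minimum defining $\bar u_j$ is attained at $z_j=b_j$ and $z_k=a_k$ for $k\ne j$. Assumption 3.1 holds with $\kappa=J-1$.

(ii) Choose a boundary point $z'$ whose outward normal $\lambda$ satisfies $\lambda_1,\lambda_2>0>\lambda_4$. Take $K$ with $K\min\{\lambda_1,\lambda_2,-\lambda_4\}>\lambda_1$. Set $z^\star=z'+\epsilon e_1$ and $\delta=h=K\epsilon$.

For small $\epsilon$, the point $z^\star$ lies outside $\mathcal Z$. The three segments of Step 1 in the proof of Theorem 4.2 lie in the interior, as does $z^\star+he_4$. That proof therefore applies. The averaged share of 3 near $z^\star$ is the switching probability plus the averaged share near $z^\star+he_4$. The latter is point identified for small $r$, so the two counterfactuals have identified intervals of equal width. Step 5 uses only these widths.

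(iii) Here $2\le m<J-1$, so Lemma S.2.1 and Theorem 4.2 apply. ∎

### S.2.2 Proofs of Supporting Results

**Lemma S.2.1.** *Suppose Assumption 2.1 holds with $m<J-1$. After relabeling, there are a menu $\mathcal C=\{1,\dots,m+2\}$, a point $z^\star\notin\mathcal Z_{\mathcal C}$, points $x^1,x^2\in\mathcal X$, and $t_1,t_2>0$ such that, modulo constants,*
$$g_{\mathcal C}(x^i)=z^\star-t_ie_i,\qquad i=1,2,$$
*and $g_{\mathcal C\setminus\{i\}}$ is a local diffeomorphism at $x^i$. In particular, $\mathcal Z$ is not tropically convex.*

*Proof.* For $j\ne k$, the closed set $\{\nabla g_j=\nabla g_k\}$ has no interior in $\mathcal X$, since $Z_j-Z_k$ has no atoms. Choose $x^0\in\mathcal X$ at which all gradients are distinct. Let $\mathcal C$ index $m+1$ affinely independent gradients and one more.

Up to scale, there is a unique nonzero $\lambda\in\mathbb R^{\mathcal C}$ with $\sum_j\lambda_j=0$ and $\sum_j\lambda_j\nabla g_j(x^0)=0$. The gradients are distinct, so $\lambda$ has at least three nonzero entries, and we may assume $\lambda_1,\lambda_2>0$. Removing either index leaves affinely independent gradients. This gives the local diffeomorphism property near $x^0$.

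For $i=1,2$, the map $(x,t)\mapsto g_{\mathcal C}(x)+te_i$ into $\mathbb R^{\mathcal C}/\mathbb R\mathbf 1$ is locally invertible at $(x^0,0)$. The last component of its inverse has gradient $\lambda/\lambda_i$ at $g_{\mathcal C}(x^0)$. Both last components are therefore positive near $g_{\mathcal C}(x^0)+\epsilon\lambda$ for small $\epsilon>0$.

Modulo constants, $\mathcal Z_{\mathcal C}$ is a smooth image of a subset of $\mathbb R^m$ in a space of dimension $m+1$, so it is null. We can thus choose $z^\star$ in this neighborhood and outside $\mathcal Z_{\mathcal C}$. Finally, $z^\star=(z^\star-t_1e_1)\vee(z^\star-t_2e_2)$, and projections preserve joins. ∎

**Lemma S.2.2.** *Suppose Assumption 2.1 holds with $m=J-1$, and $\mathcal Z$ is not tropically convex. Then there are $z$, $\delta>0$, and $i\ne j$ such that $z$, $z+\delta e_i$, and $z+\delta e_j$ are interior to $\mathcal Z$, while $z+\delta e_i+\delta e_j\notin\mathcal Z$.*

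*Proof.* Let $O$ be the interior of $\mathcal Z$. It is connected, dense in $\mathcal Z$, and invariant under adding constants. Suppose the conclusion fails. Then the fourth corner lies in $\mathcal Z$ whenever the first three lie in $O$. Perturbing $z$ shows that it lies in $O$.

Take $z,z'\in O$ with rational coordinates. For a suitable small $\delta$, they are joined by a path in $\delta\mathbb Z^J$, with steps $\pm\delta e_j$, whose closed $\delta$-neighborhood in the supremum norm lies in $O$.

Replace each step $-\delta e_j$ by the $J-1$ steps $\delta e_k$, $k\ne j$. This changes the subsequent vertices only by constants. After a translation, we obtain an increasing lattice path $(q_l)$ in $O$ from $z-a\mathbf 1$ to $z'$, where $a$ is a nonnegative multiple of $\delta$. Cycling through the coordinates gives an increasing lattice path $(p_k)$ in $O$ from $z-a\mathbf 1$ to $z$.

We show by induction that $r_{k,l}=p_k\vee q_l\in O$. This is clear if $k=0$ or $l=0$. Each of $r_{k+1,l}$ and $r_{k,l+1}$ equals $r_{k,l}$ or exceeds it by one step. Their join $r_{k+1,l+1}$ is thus either one of them or the fourth corner of a square. In both cases it lies in $O$.

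Hence $z\vee z'\in O$. By density, $\mathcal Z$ is closed under joins, a contradiction. ∎

**Lemma S.2.3.** *For $z^1,\dots,z^M\in\mathbb R^p$, the indicator of $\bigcup_i\{y\ge z^i\}$ is a sum of at most $(2M)^p$ terms $\pm1\{y\ge z\}$, where each $z$ is a join of some of the $z^i$.*

*Proof.* For $p=1$ one term suffices. For $p>1$, order the points by increasing last coordinate, and write the indicator as
$$\sum_i1\{y\ge z^i\}\big(1-1\{y\ge z^l\text{ for some }l<i\}\big).$$
On $\{y\ge z^i\}$, the last coordinate is irrelevant in the inner union, so the induction hypothesis applies to it. Multiplying its terms by $1\{y\ge z^i\}$ gives orthants at joins of the original points. There are at most $M(1+(2M)^{p-1})\le(2M)^p$ terms. ∎
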